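# A Short Proof of Identifiability in the Presence of Deterministic Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Deterministic relations violate faithfulness, so the usual guarantee for Greedy Equivalence Search (GES) does not apply to them. Li et al. (2024) proposed a three-phase method, DGES, and stated that the causal graph outside the deterministic cluster is identifiable up to Markov equivalence. We give a short proof of this statement, for the whole graph and without their bound on the number of parents. The proof runs insertion sort on an ordering of the variables. It does not cite Meek's conjecture, the hard step behind the consistency of GES, but proves it along the way. Our identifying procedure keeps the first two phases of DGES and iterates the third. Some change is necessary: we give a linear Gaussian model that meets every hypothesis and on which DGES, as originally described, can return a false edge outside the region that it searches exactly.

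## 1 Introduction

Causal discovery aims to recover a directed acyclic graph (DAG) from the distribution of its variables. Most guarantees assume faithfulness, which requires every conditional independence to come from a d-separation [2]. This fails when one variable is a function of others, because conditioning on them makes it independent of everything.

Score-based methods have two kinds of guarantee. GES is consistent under faithfulness, by Chickering's proof [3] of a conjecture of Meek [4]. Exact search needs only the sparsest Markov representation (SMR) assumption [5, 6], but it ranges over all DAGs.

Determinism has been treated through D-separation [7] and through variants of constraint-based search [8, 9]. Li et al. [1] combined greedy and exact search. Their DGES detects the deterministic cluster, runs a modified GES, and then searches exactly on the cluster and its neighbors. Their main result [1, Theorem 3] states that the edges not contained in the cluster are identifiable. Its proof applies Chickering's analysis to the non-deterministic variables, and so rests on Meek's conjecture.

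**Contributions.** First, we prove the identifiability statement from elementary properties of d-separation, with one hypothesis fewer and a stronger conclusion. Second, the central step is a proof of Meek's conjecture in a few paragraphs. Third, we show that the statement is false if it is read as a guarantee for every run of the original one-pass DGES. This is why our third phase differs from that of [1].

**Paper organization.** Section 2 gives the assumptions, Section 3 the procedure, and Section 4 the theorem. Section 5 presents the counterexample, and Section 6 concludes. Related works are in Appendix A1 and complete proofs are in Appendix A2.

## 2 Causal Discovery with Deterministic Relations

### 2.1 Causal Discovery and Common Assumptions

Let $\mathcal G$ be the true DAG on a finite set $V$ of non-constant random variables. We write $\perp\!\!\!\perp$ for conditional independence and $\perp\!\!\!\perp_d$ for d-separation in $\mathcal G$. A DAG is *Markov* if each variable is independent of its non-descendants given its parents. Two DAGs are *equivalent* if they have the same d-separations, and the resulting classes are Markov equivalence classes (MECs).

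**Terminologies.** Write $S\mapsto v$ if $v$ is almost surely a function of $S$, and put $\mathrm{cl}(S)=\{v:S\mapsto v\}$. The set $S$ is *closed* if $\mathrm{cl}(S)=S$. Conditioning on $S$ is the same as conditioning on $\mathrm{cl}(S)$.

A *minimal deterministic cluster* (MinDC) is a set $T\cup\{v\}$, where $v\notin T$ and $T$ is minimal with $T\mapsto v$. The *deterministic cluster* (DC) is the union $D$ of all MinDCs. The *non-deterministic cluster* (NDC) is $N=V\setminus D$, and the edges between $D$ and $N$ form the *bridge set* (BS). The *NDC part* of a DAG $\mathcal H$ is its induced subgraph $\mathcal H[N]$. Every determining set contains a minimal one, so

$$\mathrm{cl}(S)=(S\cap N)\cup \mathrm{cl}(S\cap D),\qquad \mathrm{cl}(S\cap D)\subseteq D. \tag{1}$$

**Assumption 1 (Markov).** *$\mathcal G$ is Markov.*

**Assumption 2 (SMR [5]).** *Every Markov DAG with at most as many edges as $\mathcal G$ is equivalent to $\mathcal G$.*

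**Assumption 3 (Non-deterministic Faithfulness [8, 1]).** *If $S$ is closed, $x,y\notin S$ and $x\perp\!\!\!\perp y\mid S$, then $x\perp\!\!\!\perp_d y\mid S$.*

**Remarks:** Li et al. state Assumption 3 for all $S$, with two exceptions for variables that $S$ determines, and identify it with the completeness of D-separation. We take it in that sense and use only its special case for closed $S$, where D-separation and d-separation coincide.

### 2.2 Standard Facts

An edge $u\to v$ is *covered* if $\mathrm{PA}(v)=\mathrm{PA}(u)\cup\{u\}$. Let $\mathrm{An}(S)$ consist of $S$ and its ancestors in $\mathcal G$. The *moral graph* $M(S)$ is obtained from $\mathcal G[\mathrm{An}(S)]$ by joining any two parents of a common child and dropping directions. We use the following facts, none of which requires a positive density.

* **(F1)** A DAG is Markov if and only if, in a topological order, each variable is independent of its predecessors given its parents. This holds if and only if all its d-separations are conditional independences [10, 11]. In particular, a DAG that contains a Markov DAG, or is equivalent to one, is Markov.
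* **(F2)** For disjoint sets, $U\perp\!\!\!\perp_d U'\mid S$ if and only if $S$ separates $U$ from $U'$ in $M(U\cup U'\cup S)$ [10].
* **(F3)** Two DAGs are equivalent if and only if they have the same skeleton and v-structures [12]. Reversing a covered edge gives an equivalent DAG [13].

Both $\perp\!\!\!\perp$ and $\perp\!\!\!\perp_d$ obey decomposition, weak union and contraction. By definition, two sets are d-separated when every pair drawn from them is.

## 3 DGES with Iterated Exact Search

> **Algorithm 1**
>
> 1. *(Detect the clusters.)* Find the MinDCs, and hence $D$ and $N$.
> 2. *(Search greedily.)* Run the modified GES of [1]. Let $\mathcal H$ be a DAG in the output class, and let $W$ consist of $D$ and its neighbors in $\mathcal H$.
> 3. *(Search exactly around the DC.)* Call a DAG a **candidate** if it is Markov and each of its edges that meets $D$ has both ends in $W$.
>    * (a) While there is a candidate whose NDC part results from deleting one edge of a DAG equivalent to $\mathcal H[N]$, replace $\mathcal H$ by that candidate.
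>    * (b) Return a sparsest candidate among those whose NDC part is equivalent to $\mathcal H[N]$.

### 3.1 The Large-Sample Limit

As in [1], we assume that statements $S\mapsto v$ are decided consistently, and that a locally consistent score decides statements $x\perp\!\!\!\perp y\mid S$. There are finitely many such statements, so all decisions are correct with probability tending to one as the sample size $n$ grows. We work on this event. By (F1), weak union and contraction, these decisions also settle whether any given DAG is Markov.

### 3.2 Modified Greedy Equivalence Search

Phase 2 starts from the empty graph, and each step acts on some DAG in the current MEC [1, Section 3.2].

The forward phase inserts $w\to v$ if $w$ and $v$ are dependent given $\mathrm{PA}(v)$. It also does so if $\mathrm{PA}(v)$ determines $w$ or $v$, and we call such insertions *forced*. The backward phase deletes $w\to v$ if $w\perp\!\!\!\perp v\mid \mathrm{PA}(v)\setminus\{w\}$ and this conditioning set determines neither variable. Each phase takes a best-scoring permitted step until none remains.

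We need only one property, which holds for any order of steps.

**Lemma 1.** *Under Assumptions 1 and 3, the output of Phase 2 is Markov.*

### 3.3 Exact Search around the Deterministic Cluster

For a given NDC part, finding a candidate is an exact search over the DC and BS edges inside $W$. Step 3(a) is the backward phase of GES on $N$, with each deletion judged after such a search. Step 3(b) selects a sparsest Markov graph, which is the role of exact search in [1]. The original DGES instead performs a single exact search, on the variables in $W$ alone.

## 4 Identifiability Conditions

Theorem 3 of [1] has two hypotheses:

1. Assumptions 1–3 hold.
2. In each MinDC, a non-deterministic variable has fewer than $|\mathrm{MinDC}|-1$ direct causes or undirected neighbors.

It concludes that the BS and NDC parts can be identified up to Markov equivalence as $n\to\infty$. The following theorem contains that statement.

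**Theorem 2 (Identifiability).** *Under Assumptions 1–3, with probability tending to one as $n\to\infty$, Algorithm 1 returns a DAG equivalent to $\mathcal G$, however ties are broken. In particular, the BS and NDC parts are identified up to the true MEC. Without Assumption 2, the returned NDC part is still equivalent to $\mathcal G[N]$.*

**Remarks:** The proof is in Appendix A2.2. Moving each variable forward to the point where it becomes determined reduces the problem to one about d-separation. Insertion sort then leads to $\mathcal G$ through covered reversals and deletions.

If unrestricted search is allowed, identifiability follows at once from Assumption 2 [5]. The content of the theorem is that single-edge greedy steps suffice for the NDC part, while exact search chooses adjacencies only around the DC. When $D=\emptyset$, Phase 3 leaves the MEC unchanged, and Theorem 2 is the consistency of GES.

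## 5 A Counterexample for One-Pass DGES

Let $e_1,\dots,e_7$ be independent standard Gaussian variables, and set

$$
\begin{aligned}
R&=e_1, & A&=R+e_2, & B&=R+e_3, & C&=R+4A-2B+e_4,\\
X&=\delta C+e_5, & Y&=e_6, & Z&=(2X+Y)/3, & I&=e_7.
\end{aligned}\tag{2}
$$

The only MinDC is $\{X,Y,Z\}$. We use the adjusted BIC of [1], which adds a constant $\xi>0$ to each residual variance.

**Proposition 3.** *For every sufficiently small $\xi>0$ there is $\delta>0$ with the following properties. Model (2) satisfies both hypotheses of [1, Theorem 3]. In the large-sample limit, for one resolution of an exact tie between forced insertions, Phase 2 ends with the false adjacency $A-B$ and with $W=\{X,Y,Z,C,I\}$.*

**Remarks:** Both ends of the false edge lie outside $W$, so no post-processing confined to $W$ can remove it. The step that fails in [1, Appendix A4.2] is Part I, which asserts that the greedy phase already recovers the NDC part. Edges into a determined variable can fix orientations elsewhere and so block a needed deletion. The proof is in Appendix A2.3.

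## 6 Discussions and Conclusion

**Limitations.** Theorem 2 is asymptotic and makes no claim about running time. Phase 3 may perform many exact searches. Assumption 2 is restrictive under determinism, and it is what identifies the DC part. Proposition 3 concerns DGES as described in the text of [1], not a particular implementation.

**Conclusion.** Identifiability with deterministic relations follows from two operations on an ordering: closing its prefixes and sorting it. Neither needs a functional model or a bound on parent sets.

# Appendix

## A1 Related Works

**Meek's conjecture.** Kočka et al. [15] proved the case of graphs that differ in at most one adjacency. Chickering [3] proved the general case by transforming the sparser graph into the denser one and checking, through an analysis of active paths, that each operation is safe.

The closest constructions to ours are those of Matzkevich and Abramson [16] and of Peña, who corrected their methods [17] and extended the conjecture to chain graphs [18]. They also interchange adjacent vertices of an ordering, but they move from $\mathcal G$ toward a target ordering and must show that no unnecessary edge is added. We sort in the opposite direction, where the graph only loses adjacencies and one moral graph justifies each step. We have not seen this argument in the literature.

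**Orderings.** The graphs $\mathcal G_\sigma$ below are the minimal independence maps of Verma and Pearl [11]. Improving them by reordering goes back to Bouckaert [19]. Solus et al. [20] and Lam et al. [21] prove the consistency of such searches by invoking Chickering's theorem. Squires et al. [22] use moral graphs to construct good orderings. Bypassing a vertex whose neighbors form a clique is a standard device in vertex elimination.

**Determinism.** Enlarging a conditioning set by the variables it determines is the idea of D-separation [7]. The division into DC, NDC and BS and the three-phase design are from [1]. Lemma 1 adapts the composition argument of Chickering and Meek [14] to closed sets.

## A2 Proofs

### A2.1 Proof of Lemma 1

Take a DAG in the class where the forward phase stops. Fix a vertex $v$ and let $T=\mathrm{cl}(\mathrm{PA}(v))$. If $v\in T$, the Markov condition at $v$ is trivial.

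Otherwise, let $U$ be the set of non-descendants of $v$ outside $T$. No edge $w\to v$ with $w\in U$ can be inserted, so $w\perp\!\!\!\perp v\mid T$ for each such $w$. Assumption 3 gives $U\perp\!\!\!\perp_d v\mid T$, and Assumption 1 gives $U\perp\!\!\!\perp v\mid T$. The remaining non-descendants are functions of $\mathrm{PA}(v)$, so the Markov condition holds at $v$.

By contraction, each backward step preserves the ordered condition in (F1). ∎

### A2.2 Proof of Theorem 2

For $v\notin S$, let $\partial(v\mid S)$ be the set of vertices of $S$ that can be reached from $v$ in $M(S\cup\{v\})$ by a path with no interior vertex in $S$. By (F2), for every $T\subseteq S$,

$$v\perp\!\!\!\perp_d S\setminus T\mid T\quad\Longleftrightarrow\quad \partial(v\mid S)\subseteq T. \tag{3}$$

For an ordering $\sigma$ of $V$, let $\mathcal G_\sigma$ be the DAG in which the parents of $v$ are $\partial(v\mid S)$, where $S$ is the set of predecessors of $v$. It is Markov by (3), (F1) and Assumption 1. If $\sigma$ is a topological order of $\mathcal G$, then $S\cup\{v\}$ contains all its ancestors and $v$ has no child in it, so $\mathcal G_\sigma=\mathcal G$.

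**Part I: Sorting.**

**Lemma 4.** *Every $\mathcal G_\sigma$ can be transformed into $\mathcal G$ by covered edge reversals and single edge deletions, passing only through Markov DAGs.*

*Proof.* Suppose $\sigma$ is not a topological order of $\mathcal G$. Let $v$ be the first vertex that comes after one of its descendants in $\mathcal G$. Let $u$ be the vertex just before $v$, and let $S$ be the set of vertices before $u$. Let $\sigma'$ be $\sigma$ with $u$ and $v$ swapped.

Since $v\in\mathrm{An}(S\cup\{u\})$, the parents of both $u$ and $v$ in $\mathcal G_\sigma$ are computed in the same moral graph,

$$M=M(S\cup\{u\})=M(S\cup\{u,v\}).$$

By the choice of $v$, the vertex $u$ has no descendant in $S$, so it has no child in $\mathrm{An}(S\cup\{u\})$. Its neighbors in $M$ are therefore its parents in $\mathcal G$, which are pairwise adjacent in $M$. Hence *any path in $M$ that passes through $u$ can skip $u$.*

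Let $Q_u$ and $Q_v$ be the sets of vertices of $S$ adjacent to the components of $u$ and of $v$ in $M-S$. In $\mathcal G_\sigma$, the parents of $u$ are $Q_u$. Since paths can skip $u$, the parents of $v$ in $S$ are $Q_v$. The edge $u\to v$ is present exactly when the two components coincide. In that case $Q_u=Q_v$, so the edge is covered.

In $\mathcal G_{\sigma'}$, the parents of $u$ and $v$ are computed in subgraphs of $M$. Their parents in $S$ therefore lie in $Q_u$ and $Q_v$ respectively, and $v\to u$ is present only if the components coincide. All other parent sets are unchanged. Thus $\mathcal G_{\sigma'}$ arises from $\mathcal G_\sigma$ by reversing $u\to v$, if present, and then deleting edges. The DAGs along the way contain $\mathcal G_{\sigma'}$, so they are Markov.

Repeat this step. Call a pair *inverted* if the descendant precedes its ancestor. Since $u$ has no child in $\mathrm{An}(S\cup\{u\})$, it is not an ancestor of $v$, and the swap creates no inverted pair. Either it removes one, or the next step selects $v$ again, one place earlier. The process therefore ends, at a topological order of $\mathcal G$. ∎

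**Remarks:** Suppose every d-separation of a DAG $\mathcal H$ holds in $\mathcal G$, and let $\sigma$ be a topological order of $\mathcal H$. Then (3) gives $\mathcal G_\sigma\subseteq\mathcal H$, so $\mathcal H$ reduces to $\mathcal G$ by deletions and covered reversals. This is Meek's conjecture. We do not recover the bound in [3] on the number of steps, and do not need it.

**Part II: Closing the prefixes.**

**Lemma 5.** *For every candidate $\mathcal H$ there is an ordering $\sigma$, consistent with the edges of $\mathcal H[N]$, such that $\mathcal G_\sigma$ is a candidate and $\mathcal G_\sigma[N]\subseteq\mathcal H[N]$.*

*Proof.* Let $x_1,\dots,x_d$ be a topological order of $\mathcal H$. Put $S_0=\emptyset$, $S_k=\mathrm{cl}(\{x_1,\dots,x_k\})$ and $L_k=S_k\setminus S_{k-1}$. Let $\sigma$ list $L_1,\dots,L_d$ in turn, each in any order. By (1), $L_k=\{x_k\}$ if $x_k\in N$, and $L_k\subseteq D$ otherwise. So $\sigma$ keeps the order of $N$.

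Fix $k$ with $L_k\ne\emptyset$, and define $T\subseteq S_{k-1}$ by

$$T=\begin{cases}\mathrm{PA}_{\mathcal H}(x_k)&\text{if }x_k\notin W,\\ \mathrm{PA}_{\mathcal H}(x_k)\cup(S_{k-1}\cap D)&\text{if }x_k\in W.\end{cases}$$

In the first case $T\subseteq N$, because $\mathcal H$ is a candidate. In both cases, (1) shows that $T$ is closed and that $T\cup\{x_k\}$ determines $L_k$.

Since $\mathcal H$ is Markov and $S_{k-1}$ is a function of $x_1,\dots,x_{k-1}$, weak union gives $x_k\perp\!\!\!\perp S_{k-1}\setminus T\mid T$. The same then holds with $L_k$ in place of $x_k$. Applying Assumption 3 to each pair yields

$$L_k\perp\!\!\!\perp_d S_{k-1}\setminus T\mid T.$$

By decomposition, weak union and (3), the parents in $\mathcal G_\sigma$ of each vertex of $L_k$ lie in $T\cup L_k$.

If $x_k\in D$, then $T\cup L_k\subseteq W$. If $x_k\in N$, then its parents in $N$ are also its parents in $\mathcal H$, and it has a parent in $D$ only if $x_k\in W$. This proves both claims. ∎

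**Part III: Conclusion.**

By Lemma 1, Phase 3 starts at a candidate. Step 3(a) terminates because each move removes an NDC edge. Let $\mathcal H$ be the final candidate, and take $\sigma$ from Lemma 5.

Adding the missing edges of $\mathcal H[N]$ to $\mathcal G_\sigma$ gives a candidate whose NDC part is $\mathcal H[N]$. Delete the added edges one at a time, and then follow Lemma 4 to $\mathcal G$. Every graph in this sequence is Markov and no step creates an adjacency, so all of them are candidates.

A covered reversal either leaves the NDC part unchanged or reverses an edge that is covered within it. By (F3), the NDC part stays equivalent to $\mathcal H[N]$ until one of its edges is deleted. The first such deletion would give a move for step 3(a), so none occurs.

Hence $\mathcal G$ is a candidate and $\mathcal G[N]$ is equivalent to $\mathcal H[N]$. This proves the last assertion of the theorem, since Assumption 2 has not been used. It also shows that $\mathcal G$ is among the graphs compared in step 3(b). The output is therefore Markov and has at most as many edges as $\mathcal G$. By Assumption 2, it is equivalent to $\mathcal G$. ∎

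### A2.3 Proof of Proposition 3

Put $K=\{R,A,B,C\}$ and $D=\{X,Y,Z\}$. The covariance matrix of $(R,A,B,C)$ is

$$\begin{pmatrix}1&1&1&3\\1&2&1&7\\1&1&2&1\\3&7&1&30\end{pmatrix}.$$

For a conditioning variable $c$, the numbers $\Sigma_{ab}\Sigma_{cc}-\Sigma_{ac}\Sigma_{bc}$ are as follows.

| $c$ | Pairs $ab$ | Values |
|---|---|---|
| $R$ | $AB,\ AC,\ BC$ | $0,\ 4,\ -2$ |
| $A$ | $RB,\ RC,\ BC$ | $1,\ -1,\ -5$ |
| $B$ | $RA,\ RC,\ AC$ | $1,\ 5,\ 13$ |
| $C$ | $RA,\ RB,\ AB$ | $9,\ 27,\ 23$ |

The entries of the inverse matrix above the diagonal are $3,-3,-1,-8,-4,2$. So the only conditional independence within $K$ is $A\perp\!\!\!\perp B\mid R$.

**Part I: The hypotheses.**

Assumption 1 holds by construction. Every DAG equivalent to $\mathcal G$ contains $A\to C\leftarrow B$, $C\to X$ and $X\to Z\leftarrow Y$. So no variable other than $Z$ has a direct cause or undirected neighbor in $D$, and the second hypothesis holds.

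*Assumption 3.* The isolated variable $I$ can be ignored. A closed set $S$ contains none, one or all of $X,Y,Z$. Consider a pair of variables outside $S$.

* **Both in $K$.** If $X,Z\notin S$, the only independence is that of $A$ and $B$ with $S\cap K=\{R\}$, which is a d-separation. Otherwise $S\cap D$ amounts to a noisy observation of $C$, which changes conditional covariances by $O(\delta^2)$. For small $\delta$, the nonzero ones stay nonzero. The zero one becomes a nonzero multiple of $\mathrm{Cov}(A,C\mid R)\,\mathrm{Cov}(B,C\mid R)=-8$.
* **Both in $D$.** The only independence is that of $X$ and $Y$ with $Z\notin S$, which is a d-separation.
* **One variable $k\in K$ and one $t\in D$.** They are d-separated if $C\in S$ or $X\in S$. Otherwise, given $S\cap K$, the variable $k$ depends on $D$ only through $X$, with a nonzero regression coefficient. So $\mathrm{Cov}(k,t\mid S)$ is a nonzero multiple of $\mathrm{Cov}(X,t\mid S)$. This vanishes only if $t=Y$ and $Z\notin S$, which is again a d-separation.

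*Assumption 2.* The graph $\mathcal G$ has eight edges. Let $\mathcal H$ be Markov with at most eight. Two vertices that are nonadjacent in $\mathcal H$ are d-separated in $\mathcal H$ by the parents of one of them. Assumption 3 therefore forces the five true adjacencies in $K$.

The last member of $D$ in a topological order of $\mathcal H$ is determined by its predecessors, and hence by its parents. So it has the other two members as parents. Since $K$ and $D$ are dependent, the eighth and last edge joins them.

The two nonadjacent members of $D$ are now connected only through a collider, so they are independent. This gives $X\to Z\leftarrow Y$. Any set that makes $A$ and $B$ independent contains $R$ and omits $C$. Thus $A\to C\leftarrow B$, and $R$ is not a collider between $A$ and $B$.

Neither $C$ nor $X$ has both $Y$ and $Z$ as parents, so Assumption 3 forces $C$ and $X$ to be adjacent. The direction $X\to C$ would imply $X\perp\!\!\!\perp A$, which is false. So $\mathcal H$ has the skeleton and v-structures of $\mathcal G$.

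**Part II: The greedy run.**

Consider inserting $w\to v$ when $v$ has parents $T$. Let $s=\mathrm{Var}(v\mid T)$, and let $\rho$ be the partial correlation of $w$ and $v$ given $T$. A forced insertion has limiting gain zero. Any other has limiting gain per sample

$$\frac12\log\frac{s+\xi}{s(1-\rho^2)+\xi}.$$

This increases with $\rho^2$, and also with $s$ when $\rho\neq0$. As $\xi\to0$ it tends to $-\frac12\log(1-\rho^2)$. We first compare gains at $\delta=0$ and small $\xi$.

*Within $K$.* The largest marginal $\rho^2$ is $49/60$, for $A$ and $C$, and all others are at most $1/2$. So $A-C$ is inserted first. The insertions with a nonempty conditioning set are then the following.

| Insertion | Given | $\rho^2$ |
|---|---|---|
| $B\to A$ | $C$ | $529/649$ |
| $B\to C$ | $A$ | $25/33$ |
| $R\to A$ | $C$ | $27/77$ |
| $R\to C$ | $A$ | $1/11$ |

The first is the largest, so $A$ and $B$ become adjacent. Every other pair in $K$ is dependent given every subset of the remaining two variables. Hence $K$ becomes a clique through steps of positive gain.

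*Within $D$.* The edge $X-Z$ comes first, with $\rho^2=4/5$. Next, both $Y\to X$ given $Z$ and $Y\to Z$ given $X$ have $\rho^2=1$. Their values of $s$ are $1/5$ and $1/9$, so $Y\to X$ is chosen. The edge $Y-Z$ has positive gain and completes the clique.

*Between $K$ and $D$.* For small $\delta>0$, these strict comparisons persist, and gains between $K$ and $D$ are close to zero. Both cliques are therefore completed first. The mutual information between $K$ and $D$ equals that between $C$ and $X$, so any unforced insertion between the cliques has $\rho^2\le\mathrm{corr}(C,X)^2$. Also $s\le30$, with equality only for $v=C$ and $T=\emptyset$. Among the members of $D$, the variable $X$ is strictly the most correlated with $C$. So $X\to C$ is inserted, and it creates no v-structure.

*The tie.* The current class contains the DAG

$$Y\to Z,\quad \{Y,Z\}\to X,\quad X\to C,\quad C\to\{R,A,B\},\quad R\to\{A,B\},\quad A\to B.$$

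This DAG is Markov, so only forced insertions remain. They leave the residual variances unchanged and therefore tie exactly. Choose $I\to X$.

Every DAG in the new class has $\{I,Y,Z\}\to X$, hence $X\to C$, hence $C\to\{R,A,B\}$. Only $X$ has two parents in $D$, and all its non-descendants are already its parents. The forward phase stops.

*The backward phase.* The edge $I\to X$ is kept because $\{Y,Z\}\mapsto X$. Every other edge meeting $D$ joins variables that are dependent given the remaining parents of its head. Within $K$, only $A-B$ could be deleted, and only given $\{R\}$. But $C$ is a parent of both $A$ and $B$ throughout the class.

So nothing is deleted. The output contains $A-B$, and $W=\{X,Y,Z,C,I\}$. ∎
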